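# Optimal Bundling Is Hard with Three Bidders: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bundling, combinatorial auctions, VCG, revenue maximization, NP-hardness

## Abstract

A seller who knows the bidders' XOR bids partitions her items into bundles and sells the bundles through the Vickrey-Clarke-Groves (VCG) mechanism. Kroer and Sandholm proved two theorems about this problem. Finding a revenue-maximizing bundling is NP-hard, even when the revenue of a given bundling is easy to compute. Also, the optimal revenue with $n$ bidders is Lipschitz continuous in the bid values, with tight constant $n-1$. We derive both theorems from one standard formula for VCG revenue. The main simplification is a new hardness proof, which uses three bidders with values 1, 2, and 3. It also shows that approximating the optimal revenue to a ratio better than $2/3$ is NP-hard. The robustness bound, in the $\ell_1$ norm on bid values, takes a few lines, and we show that it is tight for every $n\ge 2$.

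## 1 Introduction

Bundling can raise the revenue of a VCG auction by making bidders compete who would otherwise want different items. Kroer and Sandholm [7] asked how to choose the best bundling given a *point prior*, that is, a list of the bids that the seller expects. Their two theorems explain why their algorithms resort to search and why it is reasonable to optimize for a point prior.

1. Finding an optimal bundling is NP-hard, and the difficulty does not come from evaluating a given bundling [7, Theorem 3.1].
2. The optimal revenue is Lipschitz continuous in the bid values with constant $n-1$, and this constant is tight [7, Theorem 3.2].

In this paper we give short, self-contained proofs of both. The only outside result we use is the NP-completeness of Set Splitting.

The substantial simplification is in the first theorem. The original proof reduces from bin packing. It has a gadget for each bin and a large constant that keeps the gadgets apart, and it must track how each object contributes to the payments under an arbitrary bundling. Our reduction takes the given set system, unchanged, as the bids of one bidder, and adds two items and two bids. With three bidders, revenue is determined by four welfare values, which can be read off directly. The same instances give hardness with bounded values and hardness of approximation. Three is the smallest number of bidders for which the problem is hard.

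For the second theorem, the original argument is already elementary, and ours is a condensed form of the same idea. We add a tight example for every $n\ge2$; the example in [7] has $n=3$.

### 1.1 Prior research on the complexity of bundling

The proofs in [7] are the only earlier proofs of these theorems that we know of. The closest other hardness result is due to Ghosh, Nazerzadeh, and Sundararajan [5]. They reduce 3-Partition to optimal bundling for additive bidders in second-price auctions. Guo and Deligkas [6] prove hardness when bundles must be formed by hiding item attributes. Additive valuations generally need exponentially many XOR bids, so these results do not transfer directly to our setting. Rubinstein [10] proves hardness of optimal partitioning for a single buyer facing posted prices.

Two reductions for signaling in auctions have features in common with ours. Emek et al. [3] prove that Bayesian signaling is NP-hard with three bidders. They reduce from a cut problem in which two distinguished vertices must be separated, and their prior has many valuation profiles. Chen, Qin, and Liu [2] encode the two sides of a number partition by the bundles of two special items. We also use two special items to mark the sides of a partition, but we test the partition with the XOR bids of a single bidder.

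The revenue formula that we use follows from the standard fact that a bidder's VCG utility is her marginal contribution to welfare (see, e.g., [1]). A version of it appears in the robustness proof in [7]. The advantage of selling everything together when there are two bidders goes back to Palfrey [9].

## 2 Notation and problem formulation

We use the model of [7]. There are bidders $N=\{1,\dots,n\}$, a finite set of items $M$, and a finite list of bids. Each bid $j$ belongs to one bidder and offers a value $v_j\ge0$ for a nonempty set $S_j\subseteq M$. A *bundling* $\phi$ is a partition of $M$ into *bundles*.

**Definition 1** (feasible). *A set of bids is feasible for $\phi$ if it contains at most one bid of each bidder (the XOR constraint), and no bundle of $\phi$ meets the item sets of two of its bids.*

Let $W_\phi$ be the largest total value of a feasible set. Let $W_\phi^{-i}$ be the largest total value of a feasible set that contains no bid of bidder $i$. Then $W_\phi^{-i}\le W_\phi$.

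The VCG mechanism accepts a feasible set of value $W_\phi$. If bidder $i$ obtains value $w_i$ in that set, she pays $W_\phi^{-i}-(W_\phi-w_i)$. Since $\sum_i w_i=W_\phi$, the revenue is $r_\phi=W_\phi-\sum_{k\in N}(W_\phi-W_\phi^{-k})$, however ties are broken. Separating the term of any one bidder $i$ gives

$$
r_\phi \;=\; W_\phi^{-i}-\sum_{k\ne i}\bigl(W_\phi-W_\phi^{-k}\bigr)\;\le\; W_\phi^{-i}. \tag{1}
$$

The *optimal revenue* is $R=\max_\phi r_\phi$, and a bundling that attains it is *optimal*.

## 3 Basic properties of optimal bundling

In this section we apply Equation 1, first to hardness and then to robustness.

### 3.1 NP-hardness

In the *Set Splitting* problem we are given a finite set $U$ and a nonempty family $\mathcal F$ of nonempty subsets of $U$. The question is whether some $A\subseteq U$ *splits* $\mathcal F$, meaning that every $S\in\mathcal F$ meets both $A$ and $U\setminus A$. This problem is NP-complete [8; 4, problem SP4].

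**Theorem 3.1.** *Finding an optimal bundling is NP-hard. This holds even on instances with three bidders and bid values in $\{1,2,3\}$, where the revenue of every bundling can be computed in polynomial time.*

*Proof.* Given $(U,\mathcal F)$, let the items be $U$ together with two new items $x$ and $y$. The bids are as follows.

- Bidder 1 bids 1 for $\{x\}$.
- Bidder 2 bids 2 for $\{y\}$.
- Bidder 3 bids 3 for each $S\in\mathcal F$.

At most $4(|\mathcal F|+1)$ sets of bids satisfy the XOR constraint, so the revenue of any bundling can be computed in polynomial time by enumeration. It therefore suffices to show that $R=3$ if and only if $\mathcal F$ can be split.

Fix a bundling $\phi$, and let $X$ and $Y$ be the bundles that contain $x$ and $y$. By Definition 1,

$$
\begin{aligned}
W_\phi^{-1}&=3 \text{ if every } S\in\mathcal F \text{ meets } Y, &&\text{and } 5 \text{ otherwise;}\\
W_\phi^{-2}&=3 \text{ if every } S\in\mathcal F \text{ meets } X, &&\text{and } 4 \text{ otherwise;}\\
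W_\phi^{-3}&=3 \text{ if } X\ne Y, &&\text{and } 2 \text{ otherwise.}
\end{aligned}
$$

By Equation 1 with $i=3$, we have $r_\phi\le3$, with equality exactly when $W_\phi^{-3}=3$ and $W_\phi^{-1}=W_\phi=W_\phi^{-2}$.

Suppose that $r_\phi=3$. Then $W_\phi^{-1}$ and $W_\phi^{-2}$ are equal, so both are 3. Hence $X\neq Y$ and every $S\in\mathcal F$ meets both bundles. Thus $X\cap U$ splits $\mathcal F$.

Conversely, suppose that $A$ splits $\mathcal F$. Use the two bundles $A\cup\{x\}$ and $(U\setminus A)\cup\{y\}$. All three displayed values are 3. Every bid of bidder 3 meets both bundles, so $W_\phi=\max\{3,\,1+2\}=3$. Thus $r_\phi=3$. □

**Corollary 3.2.** *On the same instances, it is NP-hard to find a bundling whose revenue exceeds $\frac23R$.*

*Proof.* Revenues are integers. If $\mathcal F$ can be split, such a bundling has revenue 3. Otherwise no bundling does. □

The number of bidders in Theorem 3.1 cannot be reduced unless P = NP.

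**Proposition 3.3.** *With at most two bidders, putting all items in one bundle is optimal.*

*Proof.* With one bidder the revenue is always 0. With two, let $h_1$ and $h_2$ be their highest bid values. Equation 1 gives $r_\phi\le\min\{h_1,h_2\}$ for every $\phi$. A single bundle is sold in a second-price auction, which attains this bound. □

The reduction in [7] uses one bid per bidder, although the theorem stated there makes no such restriction. Ours uses the XOR language of the model, so it says nothing about that special case. The two families of hard instances are incomparable.

### 3.2 Robustness

We now fix the owners and item sets of the bids, and regard $r_\phi$ and $R$ as functions of the vector $v$ of bid values. This also covers adding or deleting bids, since a bid of value 0 has no effect on revenue.

**Theorem 3.4.** *Let $n\ge2$. If one bidder raises any of her bid values, each by at most $\delta$, then $R$ changes by at most $(n-1)\delta$. Consequently, for all value vectors $v$ and $v'$,*

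$$
|R(v)-R(v')|\le(n-1)\,\|v-v'\|_1 .
$$

*Both bounds also hold for $r_\phi$, for every fixed $\phi$. For every $n\geq 2$, the constant $n-1$ is attained for $R$ by changing a single bid.*

*Proof.* Let bidder $i$ raise her bids, and consider Equation 1 for this $i$. The term $W_\phi^{-i}$ does not change. A feasible set contains at most one bid of $i$, so each of $W_\phi$ and $W_\phi^{-k}$ rises by an amount in $[0,\delta]$. Each of the $n-1$ differences therefore changes by at most $\delta$. So every $r_\phi$ changes by at most $(n-1)\delta$, and so does their maximum $R$. The $\ell_1$ bound follows by changing one bid at a time, since a decrease is an increase in reverse.

For tightness, let $M=\{1,\dots,m\}$ with $m=n-1$. Each bidder $k\le m$ bids 1 for $\{k\}$, and bidder $n$ bids $m-\varepsilon$ for $M$, where $0\le\varepsilon\le1/m$. If any two items share a bundle, then $r_\phi\le W_\phi^{-n}\le m-1$. If the items are sold separately, then $W_\phi=W_\phi^{-n}=m$ and $W_\phi^{-k}=m-\varepsilon$ for all $k\le m$. Equation 1 then gives $r_\phi=m-m\varepsilon\ge m-1$. Hence $R=m-(n-1)\varepsilon$ throughout the interval. □

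The statement in [7] does not name a norm. Its proof changes one bid at a time, and its example raises two bids of one bidder together. Theorem 3.4 covers both kinds of change.

The theorem would be false in the maximum norm, even for changes by a single bidder. In the example above, take $n\ge4$ and $0\le\varepsilon\le 1/(2m-2)$, and give bidder $n$ a second bid, of $1+\varepsilon$ for $\{1\}$. Under separate sale, $W_\phi^{-n}=m$, $W_\phi=W_\phi^{-1}=m+\varepsilon$, and $W_\phi^{-k}=m-\varepsilon$ for $2\le k\le m$. The revenue is $m-2(m-1)\varepsilon\ge m-1$, and every other bundling still earns at most $m-1$. So $R$ falls at rate $2(n-2)>n-1$ as $\varepsilon$ grows.

## 4 Conclusion and future research

VCG revenue equals the optimal welfare without one bidder, minus the marginal contributions of the others. With three bidders, asking that those contributions vanish is enough to encode Set Splitting. With $n$ bidders, there are $n-1$ such contributions, which accounts for the Lipschitz constant.

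We have not determined whether a polynomial-time algorithm can match the ratio $2/3$ for three bidders. It would also be interesting to know how the best achievable ratio depends on the number of bidders.
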